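# Sharp limits on truncating the conjugate gradient and Lanczos iteration in an affine scaling interior algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine scaling interior algorithm of Jia and Zhu computes its direction by a conjugate gradient and Lanczos recurrence, and stays feasible by shortening the whole step. Near a solution, the recurrence runs until its residual vanishes. We determine how far this requirement can be relaxed to a relative tolerance $\eta(t)$ on the scaled residual, where $t$ is the norm of the scaled gradient. We work in exact arithmetic with exact Hessians, near a minimizer satisfying strict complementarity and the second-order sufficient condition.

For the Coleman–Li scaling, a scaled condition number $\kappa>2$ and fixed regularity constants, the worst-case number of iterations to reach $t\le\varepsilon$, taken over all dimensions, is $\Theta(\varepsilon^{-q\sigma(\kappa)})$ when $\eta(t)=t^q$. It is $\Theta(\eta^{-\sigma(\kappa)}\log(1/\varepsilon))$ for a small constant $\eta$ and sufficiently small $\varepsilon$. The exponent is explicit, and $\sigma(\kappa)/\sqrt\kappa\to0.6627\ldots$. With the standard step-back and Lipschitz Hessians, the tolerance $\exp(-\log^\gamma(1/t))$ preserves superlinear convergence on all such problems if and only if $\gamma>2$. For scalings by a power $a\in(2/3,1)$ of the distance to the bound, no positive nondecreasing tolerance preserves even local convergence.

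## 1. Introduction

In this paper we study inexact affine scaling steps for the bound-constrained problem
$$\min f(x),\qquad x\in\Omega=\{x\mid l\le x\le u\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, $l<u$, and infinite bounds are allowed.

Coleman and Li [3, 4] introduced affine scaling Newton methods for (1) and proved quadratic convergence at nondegenerate minimizers. Heinkenschloss, Ulbrich and Ulbrich [7] showed that shortening the Newton step can spoil fast convergence at degenerate minimizers. They, and later Kanzow and Klug [9], project the step instead. Bellavia and Pieraccini [2] use inexact affine scaling steps within a safeguarded dogleg method. Iteration bounds of order $\varepsilon^{-3/2}$, up to logarithms, are known for barrier and projected Newton-CG methods [13, 16]. Such a bound is also known for an affine scaling method whose iterates are assumed to stay away from the boundary [14].

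Jia and Zhu [8] combine a general class of scalings with a conjugate gradient and Lanczos recurrence and interior backtracking. Their proof of superlinear convergence uses the exact solution of the Newton system. Without bounds, exactness is unnecessary: by Dembo, Eisenstat and Steihaug [5], a relative residual $t^q$ gives convergence of order $\min\{1+q,2\}$.

We ask what survives of this theory in the algorithm of [8]. The difficulty is that a variable very close to its bound contributes almost nothing to the scaled residual. The residual polynomial can therefore be large at the corresponding eigenvalue. That variable then blocks the step and moves still closer to its bound, so the situation repeats. We prove three results about nondegenerate minimizers.

* For the Coleman–Li scaling and scaled condition number $\kappa>2$, the exact exponent of the worst-case slowdown is
$$\sigma(\kappa)=\max_{\tau>0}\frac{\tau}{\operatorname{arsinh}\big(\cosh\tau/\sqrt{\kappa-1}\big)}-1.\tag{2}$$
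Under Assumptions 1–4 below, with unrestricted dimension, the tolerance $t^q$ costs $\Theta(\varepsilon^{-q\sigma(\kappa)})$ iterations (Theorem 1). Without bounds it costs $O(\log\log(1/\varepsilon))$. For example, $\sigma(101)>5.6$.
* For the same scaling, the standard step-back and Lipschitz Hessians, the threshold between linear and quadratic convergence lies at $\log(1/\eta(t))\asymp\log^2(1/t)$ (Theorem 2).
* Other scalings admitted in [8] lose local convergence under every positive nondecreasing tolerance (Theorem 3).

The examples are separable convex quadratics with one bound. Their starting points form open sets lying very close to that bound. The results do not concern methods that project the step or safeguard it with a Cauchy step.

Several of our tools are classical. The weights in our example are of the type used by Greenbaum [6] and by Liesen and Tichý [11] to make the next-to-last Krylov step as poor as possible. The growth of residual polynomials at outlying eigenvalues is well known [10], as is the use of potential theory for conjugate gradients [1]. The measure in Lemma 2 is built by the usual technique for equilibrium problems with an external field [15]. We know of no published version of the bounds above.

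The article is organized as follows. Section 2 states the algorithm and proves an inequality for residual polynomials. Section 3 gives the matching complexity bounds. Section 4 treats local convergence, and Section 5 gives a numerical example.

## 2. Algorithm

In this section we state the algorithm of [8] with a tolerance added to its inner iteration. Write $g=\nabla f$ and $B=\nabla^2f$. At a strictly feasible point, let $\delta^i=x^i-l^i$ if $g^i\ge0$, and $\delta^i=u^i-x^i$ otherwise. For $a>0$ put
$$\phi^i=(\delta^i)^a,\qquad C^{ii}=a|g^i|/\delta^i,$$
with $\phi^i=1$ and $C^{ii}=0$ when $\delta^i=\infty$. These scalings satisfy condition (3) of [8], and the diagonal matrix $C$ is the one prescribed there. The Coleman–Li scaling is $a=1$, and **we take $a=1$ except in Theorem 3**. Define
$$\Phi=\operatorname{diag}(\phi^i),\quad H=B+C,\quad \hat H=\Phi^{1/2}H\Phi^{1/2},\quad \hat g=\Phi^{1/2}g,\quad t=\|\hat g\|.$$

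When $\hat H$ is positive definite, the recurrence of [8] produces the preconditioned conjugate gradient iterates $v_0=0,v_1,\dots$. Thus $\hat v_j=\Phi^{-1/2}v_j$ minimizes $\hat g^T\hat v+\frac12\hat v^T\hat H\hat v$ on the span of $\hat g,\dots,\hat H^{j-1}\hat g$. The residuals are
$$r_j=g+Hv_j,\qquad \hat r_j=\Phi^{1/2}r_j=R_j(\hat H)\hat g,\qquad R_j(0)=1.$$

We use the following standard facts [10]. If $r_{j-1}\ne0$, then $R_j$ has degree $j$ and is orthogonal to all polynomials of lower degree with respect to the spectral measure of $(\hat H,\hat g)$. Its zeros are simple and lie in the convex hull of the spectrum. They are the nodes of the Gauss rule for that measure, which has positive weights and is exact up to degree $2j-1$.

**Truncated affine scaling interior algorithm**

**Initialization step.** Choose $\beta\in(0,\frac12)$, numbers $\xi,\omega,\theta\in(0,1)$, an integer $M\ge0$ and a strictly feasible $x_0$. Choose a *forcing function*, meaning a nondecreasing function $\eta:(0,\infty)\to(0,\frac13]$.

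**Main step.**

1. Evaluate the above quantities at $x_k$. Stop if $t_k=0$.
2. Set $p_k=v_j$ for the first $j\ge1$ such that
$$\|\hat r_j\|\le\eta(t_k)\,t_k.\tag{3}$$
Leave the recurrence earlier, as in [8], on nonpositive curvature or on failure of the test
$$f(x_k)-f(x_k+v_j)\ge-\xi\big(g_k^Tv_j+\tfrac12v_j^TH_kv_j\big).\tag{4}$$
3. Let $\alpha_k^*=\sup\{\alpha\mid x_k+\alpha p_k\in\Omega\}$. Take the first $\alpha_k$ among $\bar\alpha_k,\omega\bar\alpha_k,\omega^2\bar\alpha_k,\dots$ such that $\alpha_k<\alpha_k^*$ and
$$f(x_k+\alpha_kp_k)\le\max_{0\le m\le\min\{k,M\}}f(x_{k-m})+\beta\alpha_kg_k^Tp_k.\tag{5}$$
4. Set $x_{k+1}=x_k+\alpha_kp_k$ and repeat.

**Remark.** The algorithm of [8] corresponds to $\eta=0$. Its line search and the remark following it suggest two choices of the first trial step. *Rule I* takes $\bar\alpha_k=1$. *Rule II*, the standard step-back, takes
$$\bar\alpha_k=\min\{1,\theta_k\alpha_k^*\},\qquad\theta_k=\max\{\theta,1-\|p_k\|\}.$$

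### Properties of the residual polynomials

Fix $\kappa>2$. For $b>1$ and real $z\notin(1,b)$, put
$$G_b(z)=\operatorname{arcosh}\left|\frac{2z-b-1}{b-1}\right|,$$
and set $G_b=0$ on $[1,b]$.

**Lemma 1.** *The number $\sigma=\sigma(\kappa)$ in (2) is well defined and positive, and*
$$1+\sigma=\max_{1<b<\kappa}G_b(\kappa)/G_b(0).$$
*Every maximizer satisfies $b<\kappa-1$. With $c_*=\max_{\tau>0}\tau/\cosh\tau=0.6627\ldots$, we have*
$$c_*\sqrt{\kappa-1}\le1+\sigma\le c_*\sqrt{\kappa-1}+2+\log\kappa .$$

*Proof.* We have $\cosh^2(G_b(\kappa)/2)=(\kappa-1)/(b-1)$ and $\sinh^2(G_b(0)/2)=1/(b-1)$. Hence the substitution $\tau=G_b(\kappa)/2$ turns $G_b(\kappa)/G_b(0)$ into the quotient in (2). This quotient tends to $1$ as $b\to1$ and to $0$ as $b\to\kappa$. It exceeds $1$ exactly when $b<\kappa-1$. This proves the first claims.

The lower estimate follows from $\operatorname{arsinh}y\le y$. For the upper estimate, use $\operatorname{arsinh}y\ge y/(1+y)$ when $\tau\le\log\kappa$. When $\tau>\log\kappa$, the inequality $\operatorname{arsinh}y\ge\log2y$ bounds the quotient by $2$. ∎

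From now on $b$ is a fixed maximizer. For nodes $0<\lambda_1<\dots<\lambda_j$, let $\ell_1,\dots,\ell_j$ be the Lagrange basis, and put
$$P(z)=\prod_i(1-z/\lambda_i),\qquad\Lambda=\sum_i|\ell_i(0)|\ge1.$$
Comparing zeros and values at $0$ gives
$$(1-z/\lambda_i)\,\ell_i(z)=\ell_i(0)P(z).\tag{6}$$

**Lemma 2.** *There is $K=K(\kappa)$ such that $\max_{[1,\kappa]}|P|\le K\Lambda^\sigma$ for every finite set of nodes in $[1,\kappa]$.*

*Proof.* We first construct a positive measure $\nu$ on $[1,b]$, of mass $\sigma$, such that
$$U(\lambda):=\log|1-\kappa/\lambda|+\int\log|1-x/\lambda|\,d\nu(x)\le0\qquad(1\le\lambda\le\kappa).\tag{7}$$

Let $S(z)=\sqrt{(z-b)/(z-1)}$ be the branch analytic off $[1,b]$ with $S(\infty)=1$. For $z=0$ and $z=\kappa$, differentiation gives $\partial_bG_b(z)=-1/((b-1)S(z))$. The maximality of $b$ therefore yields $1+\sigma=S(0)/S(\kappa)$. The function
$$F(z)=\frac{\kappa S(z)}{S(\kappa)\,z(z-\kappa)}$$
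has residue $1$ at $\kappa$ and residue $-(1+\sigma)$ at $0$, and it is $O(z^{-2})$ at infinity. Cauchy's formula gives
$$F(z)=\frac1{z-\kappa}-\frac{1+\sigma}z+\int_1^b\frac{d\nu(x)}{z-x},\qquad 
d\nu=\frac{\kappa}{\pi S(\kappa)\,x(\kappa-x)}\sqrt{\frac{b-x}{x-1}}\,dx .$$
Since $zF(z)\to0$ at infinity, $\nu$ has mass $\sigma$. Consequently
$$U(\lambda)=\log|\kappa-\lambda|-(1+\sigma)\log\lambda+\int\log|\lambda-x|\,d\nu(x).$$

The function $U$ is continuous on $[1,\kappa)$. Its derivative is $\operatorname{Re}F(\lambda+i0)$, which is zero on $(1,b)$ and negative on $(b,\kappa)$. To find its constant value on $[1,b]$, average over the arcsine distribution of that interval. The average of $\log|z-\lambda|$ is $\log\frac{b-1}4+G_b(z)$. The constant is therefore $G_b(\kappa)-(1+\sigma)G_b(0)=0$, which proves (7). Summing (7) over the nodes, we get
$$\log|P(\kappa)|\le\int\log(1/|P|)\,d\nu.\tag{8}$$

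Next we estimate this integral. By (6) and $\sum_i\ell_i=1$,
$$\frac1{P(x)}=\sum_i\frac{\lambda_i\ell_i(0)}{\lambda_i-x}.$$
Boole's identity (see [12]) states that, for $a_i>0$, the set where $|\sum_i a_i/(\lambda_i-x)|>y$ has Lebesgue measure $2\sum_i a_i/y$. Applying it separately to the positive and the negative coefficients, we see that $\{1/|P|>y\}$ has measure at most $4\kappa\Lambda/y$.

The density of $\nu$ is $O((x-1)^{-1/2})$, so $\nu(E)\le K_1|E|^{1/2}$ for measurable $E$, with $K_1=K_1(\kappa)$. Hence
$$\int\log\frac1{\Lambda|P|}\,d\nu\le\int_0^\infty\nu\{1/|P|>\Lambda e^y\}\,dy\le4K_1\sqrt\kappa .$$
With (8), this gives $|P(\kappa)|\le K\Lambda^\sigma$ for some $K=K(\kappa)\ge1$.

Finally, let $z\in[1,\kappa]$. The factors of $P(z)$ with $\lambda_i\ge z/2$ have modulus at most $1$. The other factors increase in modulus when $z$ is replaced by $\kappa$. Thus $|P(z)|\le|\tilde P(\kappa)|$, where $\tilde P$ is formed from the nodes below $z/2$, and $\tilde P=1$ if there are none. Deleting a largest node $\lambda_m$ divides each remaining $|\ell_i(0)|$ by $\lambda_m/(\lambda_m-\lambda_i)>1$, and so decreases $\Lambda$. The estimate at $\kappa$, applied to $\tilde P$, completes the proof. ∎

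**Lemma 3.** *Let the spectrum of $\hat H$ lie in $[\mu,\kappa\mu]$, where $\mu>0$. Suppose that $\|\hat r_{j-1}\|>\eta t$, where $0<\eta\le\frac13$. Then, for some $K=K(\kappa)$,*
$$\max_{[\mu,\kappa\mu]}|R_j|\le K\eta^{-\sigma},\qquad j\le K\log(1/\eta).$$

*Proof.* We may assume $\mu=t=1$. Take the zeros of $R_j$ as nodes, so that $P=R_j$. Let $\gamma_i$ be the Gauss weights, whose sum is $1$.

Let $Q$ be the polynomial of degree less than $j$ with $Q(\lambda_i)=\operatorname{sign}(\ell_i(0))/\Lambda$. Then $Q(0)=1$, so $R_{j-1}$ is orthogonal to the polynomial $(R_{j-1}-Q)/z$. The Gauss rule and the Cauchy–Schwarz inequality give
$$\frac{\|\hat r_{j-1}\|^2}\kappa\le\sum_i\frac{\gamma_i}{\lambda_i}R_{j-1}(\lambda_i)^2\le\sum_i\frac{\gamma_i}{\lambda_i}Q(\lambda_i)^2\le\Lambda^{-2}.$$
Thus $\Lambda\le\sqrt\kappa/\eta$, and Lemma 2 proves the first claim. Interpolating the Chebyshev polynomial of degree $j-1$ for $[1,\kappa]$ at the nodes gives $\cosh((j-1)G_\kappa(0))\le\Lambda$. This proves the second. ∎

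## 3. Complexity analysis

Let $\mathcal L(x_0)$ be the connected component of $\{x\in\Omega\mid f(x)\le f(x_0)\}$ containing $x_0$. Given $\kappa>2$ and $L\ge1$, we call $x_0$ *$(\kappa,L)$-regular* if there is a number $f_*$ such that the following hold at every strictly feasible $x\in\mathcal L(x_0)$.

**Assumption 1.** The spectrum of $\hat H$ lies in $[\mu,\kappa\mu]$ for some $\mu\in[1/L,L]$. Also $\|B\|\le L$ and $\|\Phi\|\le L$.

**Assumption 2.** If $x^i$ is at distance less than $1/L$ from one of its bounds, then that distance is $\delta^i$, and $|g^i|\ge1/L$.

**Assumption 3.** $t\le1$ and $t^2/L\le f(x)-f_*\le Lt^2$.

**Assumption 4.** With $\epsilon_0=\min\{1-\xi,1-2\beta\}$, every $v$ with $\|v\|\le L^{3/2}t$ satisfies
$$f(x+v)\le f(x)+g^Tv+\tfrac12v^TBv+\epsilon_0\|v\|^2/(2L^2).$$

These assumptions quantify closeness to a nondegenerate minimizer. Let $x_*$ be a first-order point, with active indices $\mathcal A$ and remaining indices $\mathcal F$. We call $x_*$ a *nondegenerate minimizer* if $g^i(x_*)\ne0$ for all $i\in\mathcal A$ and $B_{\mathcal{FF}}(x_*)$ is positive definite.

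**Lemma 4.** *If $x_*$ is a nondegenerate minimizer, there are $\kappa$ and $L$ such that all strictly feasible points sufficiently near $x_*$ are $(\kappa,L)$-regular, with $f_*=f(x_*)$. Moreover, near $x_*$ we have $t^2=O(\|x-x_*\|)$ and $\|x-x_*\|=O(t)$.*

*Proof.* Put $e=x-x_*$. For $i\in\mathcal A$ and small $e$, we have $\delta^i=|e^i|$, and $|g^i|$ is bounded away from zero. For $i\in\mathcal F$, the number $\phi^i$ lies between positive constants and $g^i\to0$. Hence $\hat H$ differs by $o(1)$ from the block diagonal matrix with blocks
$$\Phi_{\mathcal F}^{1/2}B_{\mathcal{FF}}(x_*)\Phi_{\mathcal F}^{1/2}\qquad\text{and}\qquad\operatorname{diag}(|g^i(x_*)|)_{i\in\mathcal A}.$$
This gives Assumptions 1 and 2 near $x_*$.

Taylor expansion shows that both $t^2$ and $f(x)-f(x_*)$ are comparable to $\|e_{\mathcal A}\|+\|e_{\mathcal F}\|^2$. This gives Assumption 3 and the last claim. It also shows that $\mathcal L(x_0)$ shrinks to $x_*$ as $x_0\to x_*$. Assumption 4 follows from the continuity of $B$. ∎

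In the rest of this section, $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\kappa,L,\beta,\omega,\theta$, and on $q$ where it occurs. Write $\Delta_k=f(x_k)-f_*$.

**Lemma 5.** *Let $x_0$ be $(\kappa,L)$-regular. Then the iterates stay in $\mathcal L(x_0)$, the early exits in step 2 never occur, and (5) holds for every step size in $(0,1]$. Under either rule,*
$$\|p_k\|\le L^{3/2}t_k,\qquad\alpha_k\ge c\min\{1,\alpha_k^*\},\qquad\Delta_{k+1}\le(1-c\alpha_k)\Delta_k .$$

*Proof.* Suppose $x_k\in\mathcal L(x_0)$. The curvature is positive by Assumption 1. For $j\ge1$ put $E=v_j^THv_j=-g^Tv_j$. From $\mu\|\hat v_j\|^2\le E\le t\|\hat v_j\|$ we obtain $\|v_j\|\le L^{3/2}t$ and $\|v_j\|^2\le L^2E$. Comparison with $v_1$ gives $E\ge t^2/(\kappa\mu)\ge c\Delta_k$.

Since $C\succeq0$, Assumption 4 yields
$$f(x_k+\alpha v_j)-f(x_k)\le-\tfrac12(1-\epsilon_0)\alpha E\qquad(0<\alpha\le1).$$
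This implies (4), (5) and the decrease of $\Delta_k$. It also shows that the segment from $x_k$ to $x_{k+1}$ lies in $\mathcal L(x_0)$. Only feasibility can cause backtracking, so $\alpha_k\ge\min\{\omega,\theta\}\min\{1,\alpha_k^*\}$. ∎

The next lemma relates the step to the boundary to the residual polynomial.

**Lemma 6.** *Let $x_0$ be $(\kappa,L)$-regular and $p_k=v_j$. Put $\|R_j\|=\max\{1,\max_{[\mu,\kappa\mu]}|R_j|\}$. Then*
$$1/\alpha_k^*\le K\|R_j\|(1+j^2t_k).$$

*Proof.* We drop the indices $k$ and $j$ from $p$, $r$ and $R$. A bound at distance at least $1/L$ contributes at most $L\|p\|\le K$ to $1/\alpha^*$.

Suppose instead that $x^i$ has a closer bound. Put $h=\hat H^{ii}\in[\mu,\kappa\mu]$ and $W(z)=(R(z)-R(h))/(z-h)$. Then
$$\hat r=R(h)\hat g+(\hat H-hI)W(\hat H)\hat g .$$
Row $i$ of $\hat H-hI$ has a zero diagonal entry, so its norm is at most $(\phi^i)^{1/2}L^{3/2}$. By Markov's inequality,
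$$\|W(\hat H)\|\le\max_{[\mu,\kappa\mu]}|R'|\le\frac{2j^2\|R\|}{(\kappa-1)\mu}.$$
Dividing row $i$ by $(\phi^i)^{1/2}$, we get $|r^i|\le\|R\|(|g^i|+Kj^2t)$.

Row $i$ of $r=g+Bp+Cp$ gives
$$|g^i|\,|p^i|/\delta^i=|r^i-g^i-(Bp)^i|.$$
Since $|g^i|\ge1/L$ and $\|Bp\|\le Kt$, the required bound on $|p^i|/\delta^i$ follows. ∎

We now construct the examples. Let $j$ be odd and $1\le\lambda_1<\dots<\lambda_j\le\kappa-1$. Consider
$$\min\ f(y,w)=\tfrac12\sum_{i=1}^j\lambda_iy_i^2+\kappa w,\qquad y\in\mathbb R^j,\quad w\ge0 .\tag{9}$$
The origin is its only minimizer and is nondegenerate. We have
$$\hat H=\operatorname{diag}(\lambda_1,\dots,\lambda_j,\kappa),\qquad t^2=\sum_i\lambda_i^2y_i^2+\kappa^2w,\qquad \frac{t^2}{2\kappa}\le f\le \frac{t^2}2 .$$
Hence every strictly feasible point with $t\le\kappa^{-1/2}$ is $(\kappa,L)$-regular when $L\ge2\kappa$. The early exits never occur on (9), whatever the step sizes, because $f$ is quadratic, $C\succeq0$ and $H\succ0$.

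Put
$$A=-P(\kappa)>0,\qquad m_i=|\ell_i(0)|/\Lambda,\qquad\zeta_*=(100\kappa^3A^2\Lambda^2)^{-1}.$$
Given $s_0>0$ and a run, define $s_{k+1}=(1-\alpha_k)s_k$. At $x_k=(y,w)$ define
$$\rho_{i,k}=\frac{\lambda_i^2y_i^2}{m_is_k^2},\qquad\zeta_k=\frac{\kappa^2w}{s_k^2}.$$

**Lemma 7.** *Suppose that $A\ge4$ and*
$$\eta(2s_0)\le\frac1{3\Lambda},\qquad\tfrac23<\rho_{i,0}<\tfrac32\ \ (1\le i\le j),\qquad0<\zeta_0<\zeta_* .\tag{10}$$
*Allow arbitrary step sizes $0<\alpha_k<\alpha_k^*$, and suppose that*
$$2A\sqrt{\zeta_k}\le\eta(s_k/2)\tag{11}$$
*for all $k<N$. Then for $k\le N$,*
$$\tfrac12\le\rho_{i,k}\le2,\qquad s_k/2\le t_k\le2s_k,\qquad\zeta_k\le\zeta_0(s_k/s_0)^{A/2},\tag{12}$$
*and for $k<N$,*
$$\frac1{1+A}\le\alpha_k^*\le\frac2A,\qquad s_{k+1}\ge e^{-4/A}s_k,\qquad\zeta_{k+1}\le4\Big(1-\frac{\alpha_k}{\alpha_k^*}\Big)\zeta_k .\tag{13}$$

*Proof.* We use induction and drop the index $k$. Suppose that $\rho_i\in[\frac12,2]$ and $\zeta\le\zeta_*$. Since $t^2=s^2(\sum_i m_i\rho_i+\zeta)$, we have $s^2/2\le t^2\le3s^2$.

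We first show that the inner iteration does not stop before $v_j$. A polynomial $Q$ of degree less than $j$ with $Q(0)=1$ satisfies
$$1=\sum_i\ell_i(0)Q(\lambda_i)\le\Lambda\Big(\sum_im_iQ(\lambda_i)^2\Big)^{1/2}.$$
Every residual before $\hat r_j$ therefore has norm at least $s/(\sqrt2\Lambda)>t/(3\Lambda)\ge\eta(t)t$.

Next we compute $R=R_j$. Orthogonality to $\ell_i$ gives
$$m_i\rho_iR(\lambda_i)=-\zeta R(\kappa)\ell_i(\kappa).\tag{14}$$
Interpolation at $0,\lambda_1,\dots,\lambda_j$ gives
$$R(z)=P(z)+\sum_iR(\lambda_i)\frac z{\lambda_i}\ell_i(z).$$
Setting $z=\kappa$ and using (14), we obtain
$$R(\kappa)=-\frac A{1+Z},\qquad Z=\zeta\sum_i\frac{\kappa\,\ell_i(\kappa)^2}{\lambda_im_i\rho_i}.$$
By (6) and $\kappa-\lambda_i\ge1$, we have $|\ell_i(\kappa)|\le\kappa A\Lambda m_i$. Hence
$$Z\le2\kappa^3A^2\Lambda^2\zeta\le\tfrac1{50},\qquad|R(\lambda_i)|\le2\kappa A^2\Lambda\zeta<\tfrac12.$$
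Equation (14) also gives
$$\|\hat r_j\|^2\le s^2\zeta R(\kappa)^2(1+Z)\le A^2\zeta s^2 .$$
Thus (11) implies (3), and $p=v_j$.

The components of $p$ are $-(1-R(\lambda_i))y_i$ and $-(1-R(\kappa))w$. It follows that
$$A/2+2\le1/\alpha^*=1+A/(1+Z)\le1+A.$$
Denoting the next values by a plus sign, we have
$$\zeta^+=\zeta\,\frac{1-\alpha/\alpha^*}{(1-\alpha)^2},\qquad\rho_i^+=\rho_i\Big(1+\frac{\alpha R(\lambda_i)}{1-\alpha}\Big)^2 .$$
Since $\alpha<2/A\le\frac12$, these formulas give (13). Bernoulli's inequality $1-\alpha/\alpha^*\le(1-\alpha)^{1/\alpha^*}$ gives $\zeta^+\le(1-\alpha)^{A/2}\zeta$, which is the last bound in (12).

In particular $\alpha\zeta\le\zeta-\zeta^+$, and so
$$|\log(\rho_i^+/\rho_i)|\le8\alpha|R(\lambda_i)|\le16\kappa A^2\Lambda\,(\zeta-\zeta^+).$$
The total change of $\log\rho_i$ since the start is at most $16\kappa A^2\Lambda\zeta_*<\log\frac43$. Hence $\rho_i^+\in[\frac12,2]$, which closes the induction. ∎

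We can now state the first main result. Let $N(\eta,\varepsilon)$ be the supremum of the first index $k$ with $t_k\le\varepsilon$. The supremum is taken over all dimensions, all problems (1) and all $(\kappa,L)$-regular starting points.

**Theorem 1.** *Use the Coleman–Li scaling with Rule I or Rule II. Let $\kappa>2$, $L\ge2\kappa$ and $q>0$. There are constants $c,K>0$ with the following properties.*

1. *If $\eta$ is constant, $\eta\le c$ and $\varepsilon\le\exp(-\log^2(1/\eta))$, then*
$$c\,\eta^{-\sigma}\log(1/\varepsilon)\le N(\eta,\varepsilon)\le K\eta^{-\sigma}\log(1/\varepsilon).$$
2. *If $\eta(t)=\min\{\frac13,t^q\}$ and $\varepsilon\le c$, then*
$$c\,\varepsilon^{-q\sigma}\le N(\eta,\varepsilon)\le K\varepsilon^{-q\sigma}.$$

*The lower bounds hold on open sets of starting points for problems (9) with $O(\log(1/\eta))$ and $O(\log(1/\varepsilon))$ variables, respectively. They hold for every choice of step sizes $0<\alpha_k<\alpha_k^*$.*

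*Proof.* We first prove the upper bounds. Put $\eta_k=\eta(t_k)$. Lemmas 3, 5 and 6 give
$$\Delta_{k+1}\le\Big(1-\frac{c\,\eta_k^\sigma}{1+t_k\log^2(1/\eta_k)}\Big)\Delta_k .$$
For $m\ge0$, let phase $m$ consist of the iterations with $L4^{-m-1}<\Delta_k\le L4^{-m}$. By Assumption 3, these iterations have $2^{-m-1}<t_k\le L2^{-m}$. So only phases with $2^m<L/\varepsilon$ need to be counted.

In case 1, phase $m$ has at most $K\eta^{-\sigma}(1+2^{-m}\log^2(1/\eta))$ iterations. In case 2, the function $t\log^2(1/\eta(t))$ is bounded on $(0,1]$, so phase $m$ has at most $K2^{q\sigma m}$ iterations. Summing over $m$ proves both upper bounds.

Next we choose nodes for a small number $\bar\eta>0$. Write $G_0=G_b(0)$ and $G_1=G_b(\kappa)=(1+\sigma)G_0$. Let $d$ be the largest even integer with $3e^{dG_0}\le1/\bar\eta$. Take as nodes the $d+1$ extreme points of the Chebyshev polynomial of degree $d$ for $[1,b]$. They lie below $\kappa-1$ by Lemma 1.

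The values of that polynomial at the nodes alternate in sign, as do the numbers $\ell_i(0)$. Hence $\Lambda=\cosh(dG_0)\le1/(3\bar\eta)$. For real $z$ outside $[1,b]$, the modulus $|P(z)|$ is proportional to $\sinh(G_b(z))\sinh(dG_b(z))$. Therefore
$$A=\frac{\sinh G_1\,\sinh(dG_1)}{\sinh G_0\,\sinh(dG_0)}\ge e^{d(G_1-G_0)}=e^{\sigma dG_0}\ge c\,\bar\eta^{-\sigma}.\tag{15}$$

In case 1, take $\bar\eta=\eta$ and $s_0=1/(2\sqrt\kappa)$. For small $\eta$ we have $A\ge4$. Start at any point satisfying (10) and $2A\sqrt{\zeta_0}<\eta$. By (12) and induction, (11) holds for every $k$. Thus $t_k\ge\frac12s_0e^{-4k/A}$, and $t_k\le\varepsilon$ requires
$$k\ge\frac A4\log\frac{s_0}{2\varepsilon}\ge c\,\eta^{-\sigma}\log(1/\varepsilon).$$

In case 2, take $s_0=4\varepsilon$ and $\bar\eta=(8\varepsilon)^q$. For small $\varepsilon$ we have $A\ge\max\{4,4q\}$. Start at any point satisfying (10) and $2A\sqrt{\zeta_0}<\eta(s_0/2)$. Inductively, (12) gives
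$$2A\sqrt{\zeta_k}\le\eta(s_0/2)(s_k/s_0)^{A/4}\le\eta(s_k/2).$$
So (11) again holds for every $k$, and $t_k\ge2\varepsilon e^{-4k/A}$. Reaching $t_k\le\varepsilon$ requires $k\ge\frac14A\log2\ge c\,\varepsilon^{-q\sigma}$.

In both cases the starting points form a nonempty open set. They are regular because $t_0\le2s_0\le\kappa^{-1/2}$. ∎

## 4. Properties of the local convergence

In Theorem 1 the problem may depend on the tolerance and on the accuracy. We now fix the problem and ask which forcing functions preserve the fast convergence of the exact method.

**Theorem 2.** *Use the Coleman–Li scaling and Rule II. For $0<t<1$ put*
$$\Gamma(t)=\frac{\log(1/\eta(t))}{\log^2(1/t)} .$$

1. *Suppose that $\Gamma(t)\to\infty$ as $t\to0$. Let $x_*$ be a nondegenerate minimizer near which $B$ is Lipschitz continuous. From every strictly feasible $x_0$ sufficiently near $x_*$, the iterates reach $x_*$ or converge to it Q-quadratically.*
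2. *Suppose that $\eta(t)\to0$ and $\Gamma(t)$ stays bounded as $t\to0$. For every $\kappa>2$ and $\varrho\in(0,1)$ there is a problem (9) with the following property. Every neighborhood of its minimizer $0$ contains a nonempty open set of starting points for which*
$$x_k\to0,\qquad\liminf_{k\to\infty}\|x_k\|^{1/k}\ge\varrho .$$
*Two variables suffice if $\kappa$ may depend on $\eta$ and $\varrho$.*

*Proof.* (1) Here the constants may depend on the problem and on $x_0$. By Lemma 4 the starting point is regular. Assume that the run is infinite.

Since $j\le n$ and $\|R_j\|\le\kappa^n$, Lemma 6 gives $\alpha_k^*\ge c$. By Lemma 5, $\Delta_k$ decreases geometrically. Hence $x_k\to x_*$, and $k\le K\log(1/t_k)$ for large $k$.

For $m<k$, the proof of Lemma 5 gives
$$\|p_m\|\ge|g_m^Tp_m|/\|g_m\|\ge c\Delta_m\ge c\Delta_k\ge c\,t_k^2,$$
so $1-\theta_m\ge c\,t_k^2$. Step $m$ multiplies the distance to any bound by at least $1-\theta_m$. Consequently, for large $k$,
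$$\min_i\phi^i(x_k)\ge c\,(c\,t_k^2)^k\ge\exp\big(-K\log^2(1/t_k)\big).$$
Put $e=x_k-x_*$, $p=p_k$ and $r=g+Hp$. By (3), the hypothesis on $\Gamma$ and Lemma 4, we have for large $k$
$$\|r\|\le\|\Phi^{-1/2}\|\,\eta(t_k)t_k\le t_k^4=O(\|e\|^2).\tag{16}$$

For $i\in\mathcal A$ we have $C^{ii}=g^i/e^i$, and therefore
$$g^i(1+p^i/e^i)=r^i-(Bp)^i.\tag{17}$$
Since $p\to0$, this gives $p_{\mathcal A}=O(\|e\|)$. The remaining rows are
$$(B_{\mathcal{FF}}+C_{\mathcal{FF}})p_{\mathcal F}=r_{\mathcal F}-g_{\mathcal F}-B_{\mathcal{FA}}p_{\mathcal A},\tag{18}$$
where $g_{\mathcal F}=(Be)_{\mathcal F}+O(\|e\|^2)$ and $C_{\mathcal{FF}}=O(\|e\|)$. Hence $p=O(\|e\|)$.

Returning to (17), we get $p^i/e^i=-1+O(\|e\|)$ for $i\in\mathcal A$. Thus $(e+p)_{\mathcal A}=O(\|e\|^2)$ and $\alpha_k^*\ge1-O(\|e\|)$. Equation (18) now gives $(e+p)_{\mathcal F}=O(\|e\|^2)$. By Lemma 5, $\alpha_k=\min\{1,\theta_k\alpha_k^*\}=1-O(\|e\|)$. We conclude that
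$$x_{k+1}-x_*=(e+p)-(1-\alpha_k)p=O(\|e\|^2).$$

(2) Let $\Gamma(t)\le K_0$ for small $t$. Choose nodes such that $A\ge\max\{4,48K_0\}$ and $e^{-4/A}\ge\varrho$. By (15), this is possible for every $\kappa>2$. Alternatively, take $j=1$ and $\lambda_1=1$, so that $A=\kappa-1$, and choose $\kappa$ large.

Put $\chi_k=\log(2/s_k)$. Take any $s_0\le1/(2\sqrt\kappa)$ so small that $\chi_0\ge6$, $\eta(2s_0)\le1/(3\Lambda)$, and $\Gamma\le K_0$ on $(0,s_0]$. Start at any point that satisfies (10) and, for $k=0$,
$$\log\frac1{2A\sqrt{\zeta_k}}>K_0\chi_k^2 .\tag{19}$$
Inequality (19) implies (11). We show that it persists.

Suppose that it holds up to index $k$. By Lemmas 5 and 7, $\alpha_k=\theta_k\alpha_k^*$. Since $\hat H\succeq I$ and $\|\Phi\|\le1$, we have
$$1-\theta_k\le\|p_k\|\le t_k\le2s_k.$$
So (13) gives $\zeta_{k+1}\le8s_k\zeta_k$. The left side of (19) therefore increases by at least $\frac12(\chi_k-\log16)\ge\chi_k/4$. Also $\chi_{k+1}-\chi_k\le4/A\le1$, so the right side increases by at most $12K_0\chi_k/A\le\chi_k/4$.

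Thus (19) holds for every $k$. Since $\alpha_k\ge\theta/(1+A)$, we have $s_k\to0$ and hence $x_k\to0$. On the other hand, (12) and (13) give
$$\|x_k\|\ge\frac{s_k}{2\kappa}\ge\frac{s_0}{2\kappa}\varrho^k .\qquad∎$$

In particular, a forcing function equal to $\exp(-\log^\gamma(1/t))$ for small $t$, where $\gamma>0$, guarantees local superlinear convergence on this class of problems exactly when $\gamma>2$. The theorem does not decide the case where $\Gamma$ is unbounded but does not tend to infinity.

**Remark.** Part 1 uses the stopping test only through (16). Its conclusion therefore also holds if (3) is replaced by the test $\|r_j\|\le t_k^4$ on the unscaled residual. The threshold comes from measuring the residual in the scaled norm, which is the norm that the Lanczos recurrence supplies.

For the Coleman–Li scaling, truncation affects only the speed of local convergence. For other scalings admitted in [8], it can prevent convergence to the solution.

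**Theorem 3.** *Let $\frac23<a<1$, let $\eta$ be any forcing function, and consider*
$$\min\ \tfrac12y^2+w,\qquad y\in\mathbb R,\quad w\ge0 .$$
*Every neighborhood of the minimizer contains a nonempty open set of starting points from which the iterates converge to a nonstationary point. This holds for every choice of step sizes $0<\alpha_k<\alpha_k^*$. With $\eta=0$ and Rule I or II, the iterates converge to the minimizer from every strictly feasible point.*

*Proof.* The objective is quadratic, $C\succeq0$ and $H\succ0$. As in Lemma 5, the early exits do not occur and (5) holds for step sizes in $(0,1]$. We have
$$\hat g=(y,w^{a/2}),\qquad\hat H=\operatorname{diag}(1,h),\qquad h=aw^{a-1}.$$
The first inner iterate and its residual are
$$v_1=-\tau(y,w^a),\qquad\hat r_1=\big((1-\tau)y,\ (1-\tau h)w^{a/2}\big),\qquad\tau=\frac{y^2+w^a}{y^2+hw^a}.$$

Fix $s>0$. Because $a>\frac23$, the quantities $w^a$, $hw^a$ and $h^2w^a=a^2w^{3a-2}$ all tend to zero with $w$. Hence $\tau\to1$ and $\hat r_1\to0$ as $w\to0$, uniformly for $y\in[s,3s]$. Choose $\bar w>0$ such that $\bar w^{1-a}\le(1-a)/2$ and $\|\hat r_1\|\le\eta(s)s$ on $[s,3s]\times(0,\bar w)$. On this set $t\ge s$, so (3) accepts $v_1$.

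Start with $2s<y_0<3s$ and $0<w_0<\bar w$. While the iterates remain in the set, $y_{k+1}=(1-\alpha_k\tau_k)y_k$ and
$$\alpha_k\tau_k=\frac{w_k-w_{k+1}}{w_k^a}\le\int_{w_{k+1}}^{w_k}z^{-a}\,dz .$$
Every partial sum of the numbers $\alpha_k\tau_k$ is therefore at most $w_0^{1-a}/(1-a)\le\frac12$. It follows that $y_k\ge y_0/2>s$, so the iterates never leave the set. Both coordinates decrease, and the limit has $\partial f/\partial y\ge s>0$. Since $s$ was arbitrary, this proves the first claim.

With $\eta=0$ the direction is $-(y,w/a)$, so $\alpha_k^*=a$ and $\alpha_k\ge a\min\{\omega,\theta\}$. Both coordinates then tend to zero geometrically. ∎

## 5. Numerical example

In this section we evaluate the bounds of Lemma 7 on three small problems. The entries come from the formulas above and are not the output of floating-point runs.

Take problem (9) with $\kappa=100$, $\eta=10^{-2}$ and $\lambda_i=2^{i-1}$. Start from $y_i=s_0\sqrt{m_i}/\lambda_i$ and $w=\zeta_0s_0^2/\kappa^2$, with any $0<s_0\le1/20$. For $j=5$,
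$$(\ell_1(0),\dots,\ell_5(0))=\tfrac1{315}(1024,-960,280,-30,1).$$
The values of $\zeta_0$ below satisfy (10) and (11). By (12) and (13), reaching $t_k\le t_0/100$ takes at least $\frac14A\log25$ iterations, whatever strictly feasible step sizes are used.

| Variables | $\Lambda$ | $A$ | $\zeta_0$ | Iterations, at least |
|---|---|---|---|---|
| 2 | $1$ | $99$ | $10^{-12}$ | $79$ |
| 4 | $5$ | $116\,424$ | $10^{-20}$ | $9.3\times10^4$ |
| 6 | $51/7$ | $7\,029\,099$ | $10^{-24}$ | $5.6\times10^6$ |

In each case the inner iteration stops one step before it would solve the Newton system exactly. With that additional step the direction is $p_k=-x_k$, and Rule II gives $\|x_{k+1}\|\le\|x_k\|^2$ from the same starting points.
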